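# A SHORT ANALYSIS OF TWO WARM-START STRATEGIES FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the conditions of Yıldırım and Wright under which a strictly feasible, approximately centered point of a well-posed linear program can be corrected to give a warm start for a perturbed program whose constraint matrix has full row rank. We show that one quantity controls both their least-squares correction and their Newton step correction. An orthogonality identity links the two corrections and takes the place of the estimates of weighted projections, including Dikin's theorem. We obtain short proofs of their theorem on the Newton step and of all six of their warm-start conditions, under the same or weaker hypotheses. Dikin's constant is replaced throughout by the norm of the ordinary pseudoinverse.

**Key words.** linear programming, interior-point methods, warm-start, condition number

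**AMS subject classifications.** 90C05, 90C51, 90C31

## 1. Introduction.

This paper gives a simpler proof of the warm-start results of Yıldırım and Wright [12] for linear programming (LP). Those authors take an interior-point iterate of one instance and restore its feasibility for a nearby instance, using either a least-squares correction or a Newton step. They show that the corrected point is near the new central path if the perturbation is small enough and the duality measure of the iterate is large enough. This guarantee is spread over their Theorem 5.2, which bounds the perturbation that a Newton step can absorb, and six propositions (4.1–4.4, 5.4, and 5.5). We prove all seven statements and recover the resulting iteration counts.

The two corrections are analyzed separately in [12], and the treatment of the Newton step depends on Dikin's theorem [2] that the weighted pseudoinverses of a matrix are uniformly bounded. We show instead that the Newton step is controlled by the least-squares correction, through the one-line identity (5.2). Both corrections then satisfy the same bound on the change in the products $x_is_i$, and all six propositions follow from this bound by substitution.

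The closest later work that we know of is that of Gondzio and Grothey [3] (see also [4]). They measure the primal residual through the ordinary pseudoinverse and bound the Newton correction in terms of residuals scaled by the iterate. The idea of avoiding Dikin's constant in this way is therefore theirs. Their argument estimates an oblique projection in a neighborhood where the products $x_is_i$ are bounded on both sides, whereas the wide neighborhood of [12] imposes only a lower bound. Computational experience with the two corrections is reported by John and Yıldırım [6]. For recent analyses of other warm starts in conic optimization, see Chen, Goulart, and Jones [1] and Harish [5].

Our tools are familiar ones. The bounds on feasible points, and the rank-one perturbations that prove them, are due to Nunez and Freund [8], who build on Renegar [9]; we include a full proof. Subtracting a particular solution from a Newton step to regain orthogonality is a standard device for infeasible interior-point methods; see Kojima, Megiddo, and Mizuno [7] and Wright [10, Chapter 6]. The Newton step correction and the criterion for its feasibility come from Yıldırım and Todd [11]. Beyond elementary linear algebra, we quote only the convergence rate of path-following methods, and we need it only to count iterations.

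Section 2 fixes notation and bounds the feasible points. In section 3 we state the main theorem and reduce it to an estimate on pairwise products. Sections 4 and 5 prove this estimate for the two corrections and derive the results of [12]. Section 6 compares the analyses, and section 7 concludes.

## 2. Preliminaries: Conditioning, neighborhoods, size of feasible points.

A data instance $d=(A,b,c)$, with $A\in\mathbb R^{m\times n}$, defines the pair

$$\min\{c^Tx : Ax=b,\ x\ge0\},\qquad \max\{b^Ty : A^Ty+s=c,\ s\ge0\}.$$

A point $(x,y,s)$ is *strictly feasible* if it satisfies both equality constraints and $(x,s)>0$. Its *duality measure* is $\mu=x^Ts/n$, so that $c^Tx-b^Ty=n\mu$. We write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. Unmarked norms are Euclidean norms or the operator norms they induce, and $\|d\|=\max(\|A\|,\|b\|,\|c\|)$. For a matrix, $\|\cdot\|_\infty$ is the operator norm induced by the $\ell_\infty$ norm.

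The wide and narrow neighborhoods of the central path consist of the strictly feasible points that satisfy, respectively,

$$\mathcal N_{-\infty}(\gamma):\ \ x_is_i\ge\gamma\mu\ \text{ for all } i,\qquad\qquad \mathcal N_2(\theta):\ \ \|XSe-\mu e\|\le\theta\mu .$$

Bars denote the same neighborhoods for the perturbed instance $d+\Delta d$, where $\Delta d=(\Delta A,\Delta b,\Delta c)$.

Let $\mathcal F$ be the set of instances that have a strictly feasible point, and let $\rho$ be the distance from $d$ to the boundary of $\mathcal F$. *We assume throughout that $d$ is well posed, meaning that $d\in\mathcal F$ and $\rho>0$.* The condition number of $d$ is $\mathcal C=\|d\|/\rho$. A segment that leaves $\mathcal F$ meets its boundary, so

$$d'\notin\mathcal F\quad\Longrightarrow\quad\|d'-d\|\ge\rho. \tag{2.1}$$

Taking $d'=0$ gives $\mathcal C\ge1$. If $A'$ lacks full row rank, then there are vectors $b'$ outside its range and arbitrarily close to $b$, so (2.1) gives $\|A'-A\|\ge\rho$. Hence $A$ has full row rank, and its smallest singular value satisfies

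$$\sigma_m(A)\ge\rho. \tag{2.2}$$

LEMMA 2.1 (after Nunez and Freund [8]). *Let $(x,y,s)$ be strictly feasible for $d$, and set $K=\mathcal C\,(\mathcal C+n\mu/\|d\|)$. Then*

$$\|x\|\le K,\qquad \|y\|\le K,\qquad \|s\|+n\mu\le2\|d\|K .$$

*Proof.* We first show that

$$\rho\|x\|\le\max(\|d\|,\,c^Tx),\qquad \rho\|y\|\le\max(\|d\|,\,-b^Ty). \tag{2.3}$$

Write $t_+=\max(t,0)$. The data

$$A'=A-bx^T/\|x\|^2,\qquad c'=c-(c^Tx)_+\,x/\|x\|^2$$

satisfy $A'x=0$ and $x^Tc'\le0$. Every dual slack $s'$ of $(A',b,c')$ therefore has $x^Ts'\le0$ and cannot be positive. Thus (2.1) gives the first inequality. For the second, we may assume that $y\neq0$. The data

$$A''=A-yc^T/\|y\|^2,\qquad b''=b+(-b^Ty)_+\,y/\|y\|^2$$

satisfy $(A'')^Ty=-s$ and $y^Tb''\ge0$. Every solution of $A''x'=b''$ therefore has $s^Tx'\le0$ and cannot be positive, and (2.1) applies to $(A'',b'',c)$.

By (2.3), either $\|x\|\le\mathcal C$ or $c^Tx>0$, and in both cases $c^Tx\ge-\mathcal C\|d\|$. In the same way, $b^Ty\le\mathcal C\|d\|$. Since $c^Tx-b^Ty=n\mu$, both maxima in (2.3) are at most $\mathcal C\|d\|+n\mu=\rho K$. This proves the bounds on $x$ and $y$. Finally, $s=c-A^Ty$ gives

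$$\|s\|+n\mu\le(\|d\|+n\mu)+\|d\|K\le2\|d\|K.\qquad ∎$$

## 3. Warm starts and pairwise products.

From now on, $(x,y,s)$ is strictly feasible for $d$, and $\bar A=A+\Delta A$ has full row rank. The rank condition is also required in [12], and by (2.2) it holds whenever $\|\Delta A\|<\rho$. The corrected point

$$(\tilde x,\tilde y,\tilde s)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$$

satisfies the equality constraints of $d+\Delta d$ exactly when

$$\bar A\Delta x=r_p:=\Delta b-\Delta Ax,\qquad \bar A^T\Delta y+\Delta s=r_d:=\Delta c-\Delta A^Ty. \tag{3.1}$$

We denote its duality measure by $\tilde\mu$.

The *least-squares correction* is the solution of (3.1) that minimizes $\|\Delta x\|$ and $\|\Delta s\|$. With $\bar A^+=\bar A^T(\bar A\bar A^T)^{-1}$, it has $(\Delta x,\Delta s)=(p,q)$, where

$$p=\bar A^+r_p,\qquad q=(I-\bar A^+\bar A)\,r_d .$$

Here $p$ lies in the range of $\bar A^T$, and $q$ is the orthogonal projection of $r_d$ onto the null space of $\bar A$. Hence $p^Tq=0$ and $\|q\|\le\|r_d\|$. The *Newton step correction* is the unique solution of (3.1) for which $S\Delta x+X\Delta s=0$.

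For both strategies, we measure the perturbation by

$$\delta=2\|p\|_\infty+\frac{\|q\|_\infty}{\|d\|},\qquad \eta=\frac{K\|d\|\,\delta}{\mu}=n\,\mathcal C\delta+\frac{\|d\|\,\mathcal C^2\delta}{\mu}. \tag{3.2}$$

These definitions are chosen so that Lemma 2.1 gives

$$(\|s\|+n\mu)\,\|p\|_\infty+\|x\|\,\|q\|_\infty\le\eta\mu. \tag{3.3}$$

THEOREM 3.1. *Let $d$ be well posed, let $\bar A$ have full row rank, and let $(\tilde x,\tilde y,\tilde s)$ be obtained from $(x,y,s)$ by either correction.*

(a) *If $0<\gamma<\gamma_0\le1$, $(x,y,s)\in\mathcal N_{-\infty}(\gamma_0)$, and $\eta\le\gamma_0-\gamma$, then $(\tilde x,\tilde y,\tilde s)\in\bar{\mathcal N}_{-\infty}(\gamma)$.*

(b) *If $0\le\theta_0<\theta<1$, $(x,y,s)\in\mathcal N_2(\theta_0)$, and $2\eta\le\theta-\theta_0$, then $(\tilde x,\tilde y,\tilde s)\in\bar{\mathcal N}_2(\theta)$.*

*In both cases, $\tilde\mu\le2\mu$.*

The proof uses one property of the corrections. Let $g=\tilde X\tilde Se-XSe$ be the change in the pairwise products. Propositions 4.1 and 5.1 will show, directly from (3.3), that each correction satisfies

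$$\min_i x_is_i>\eta\mu\quad\Longrightarrow\quad(\tilde x,\tilde s)>0\ \text{ and }\ \|g\|\le\eta\mu. \tag{3.4}$$

*Proof of Theorem 3.1.* Each product $x_is_i$ is at least $\gamma_0\mu$ in case (a) and at least $(1-\theta_0)\mu$ in case (b). So (3.4) applies, and the corrected point is strictly feasible. Since $\tilde\mu-\mu=e^Tg/n$, we have $|\tilde\mu-\mu|\le\eta\mu\le\mu$.

In case (a), note that $\|e_i-\gamma e/n\|^2=1-\gamma(2-\gamma)/n\le1$. Hence

$$\tilde x_i\tilde s_i-\gamma\tilde\mu=x_is_i-\gamma\mu+(e_i-\gamma e/n)^Tg\ge(\gamma_0-\gamma-\eta)\mu\ge0 .$$

In case (b), since $I-ee^T/n$ is an orthogonal projection,

$$\|\tilde X\tilde Se-\tilde\mu e\|\le\|XSe-\mu e\|+\|g\|\le(\theta_0+\eta)\mu\le\theta(1-\eta)\mu\le\theta\tilde\mu.\qquad ∎$$

Iteration counts follow as in [12, section 3]. Feasible path-following methods reduce the duality measure at each iteration by a factor $1-\omega/n^\tau$ or better, where $\omega>0$ depends only on the parameters of the method. We have $\tau=1$ for the long-step method in $\bar{\mathcal N}_{-\infty}(\gamma)$ and $\tau=1/2$ for the short-step method in $\bar{\mathcal N}_2(0.4)$; see [10, Chapter 5].

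Each corollary below imposes a lower bound $\mu\ge\mu^*$. Suppose, as in [12], that a stored iterate satisfies the hypotheses of the corollary and has $\mu\le\mu^*/\nu$ for a fixed $\nu\in(0,1)$. Then $\tilde\mu\le2\mu^*/\nu$. If $\|\Delta d\|\le\|d\|/2$, the duality measure therefore falls to $\epsilon\|d+\Delta d\|$ within

$$\mathcal O\left(n^\tau\log\frac{\mu^*}{\epsilon\|d\|}\right)\quad\text{iterations}. \tag{3.5}$$

In such estimates, a logarithm smaller than 1 is to be read as 1.

## 4. Least-squares correction.

PROPOSITION 4.1. *The least-squares correction satisfies* (3.4).

*Proof.* Suppose that $\min_ix_is_i>\eta\mu$, so that in particular $\eta<1$. By (3.3), both $s_i|p_i|$ and $x_i|q_i|$ are less than $x_is_i$. Hence $x+p>0$ and $s+q>0$. Moreover, $\|q\|_\infty\le\|d\|\delta=\eta\mu/K\le\mu$, so $\|q\|\le n\mu$. Since $g_i=(s_i+q_i)p_i+x_iq_i$, a second use of (3.3) gives

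$$\|g\|\le\|s+q\|\,\|p\|_\infty+\|x\|\,\|q\|_\infty\le\eta\mu.\qquad ∎$$

To express Theorem 3.1 in terms of the data, we need only bound $\delta$. The measures used in [12, section 4] are

$$\delta_A=\frac{\|\Delta A\|}{\|d\|},\qquad\delta_b=\frac{\|\Delta b\|}{\|d\|},\qquad\delta_c=\frac{\|\Delta c\|}{\|d\|},\qquad\delta_{bc}=\delta_c+2\,\mathcal C\delta_b .$$

In all the corollaries, the parameters $\gamma,\gamma_0,\theta,\theta_0$ are as in Theorem 3.1, $\xi$ is positive, and either correction may be used.

### 4.1. Perturbations in *b* and *c*.

COROLLARY 4.2. *Let $\Delta A=0$. A point of $\mathcal N_{-\infty}(\gamma_0)$ is corrected to a point of $\bar{\mathcal N}_{-\infty}(\gamma)$ if*

$$\delta_{bc}\le\frac{\gamma_0-\gamma-\xi}{n\,\mathcal C},\qquad\mu\ge\frac{\|d\|}{\xi}\,\mathcal C^2\delta_{bc}. \tag{4.1}$$

*A point of $\mathcal N_2(\theta_0)$ is corrected to a point of $\bar{\mathcal N}_2(\theta)$ if*

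$$\delta_{bc}\le\frac{\theta-\theta_0-\xi}{2n\,\mathcal C},\qquad\mu\ge\frac{2\|d\|}{\xi}\,\mathcal C^2\delta_{bc}. \tag{4.2}$$

*Proof.* By (2.2), $\|p\|\le\|\Delta b\|/\rho=\mathcal C\delta_b$. Since also $\|q\|\le\|\Delta c\|$, we have $\delta\le\delta_{bc}$. Under (4.1), the two terms of $\eta$ in (3.2) are at most $\gamma_0-\gamma-\xi$ and $\xi$. Under (4.2), the two terms of $2\eta$ are at most $\theta-\theta_0-\xi$ and $\xi$. Now apply Theorem 3.1. ∎

This corollary contains Propositions 4.2 and 4.3 of [12]. It also contains their Proposition 4.1, because $\mathcal N_2(\theta_0)\subseteq\mathcal N_{-\infty}(1-\theta_0)$.

### 4.2. Perturbations in *A*.

When $A$ changes, it is assumed in [12] that, for some $\zeta>1$,

$$\mu\le(\zeta-1)\|d\|\,\mathcal C/n,\qquad\text{or equivalently}\qquad K\le\zeta\,\mathcal C^2. \tag{4.3}$$

COROLLARY 4.3. *Suppose that* (4.3) *holds and that $\delta_A\le1/(2\mathcal C)$. A point of $\mathcal N_{-\infty}(\gamma_0)$ is corrected to a point of $\bar{\mathcal N}_{-\infty}(\gamma)$ if*

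$$\mu\ge\frac{7\zeta\,\mathcal C^2\|d\|}{\gamma_0-\gamma}\,\max(\delta_{bc},\,\zeta\,\mathcal C^3\delta_A).$$

*Proof.* By (2.2), $\sigma_m(\bar A)\ge\rho-\|\Delta A\|\ge\rho/2$. Using Lemma 2.1 to bound $r_p$ and $r_d$, we obtain

$$\delta\le4\,\mathcal C(\delta_b+K\delta_A)+\delta_c+K\delta_A\le2\delta_{bc}+5\zeta\,\mathcal C^3\delta_A .$$

Hence $\eta\le\zeta\,\mathcal C^2\|d\|\delta/\mu\le\gamma_0-\gamma$, and Theorem 3.1(a) applies. ∎

This is Proposition 4.4 of [12], with 7 in place of 19.

## 5. Newton step correction.

Because the Newton step satisfies $S\Delta x+X\Delta s=0$, it is described by the single vector

$$u=X^{-1}\Delta x=-S^{-1}\Delta s .$$

We estimate $u$ without solving for it.

PROPOSITION 5.1. *The Newton step correction satisfies*

$$\|u\|\le\frac{\eta\mu}{\min_ix_is_i} \tag{5.1}$$

*and $\tilde\mu\le\mu$, whatever the size of $\eta$. It also satisfies* (3.4).

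*Proof.* Both corrections solve (3.1). Subtracting one from the other, we see that $Xu-p$ lies in the null space of $\bar A$ and that $Su+q$ lies in the range of $\bar A^T$. Thus $(Xu-p)^T(Su+q)=0$. Since $p^Tq=0$, this equation reads

$$\sum_{i=1}^nx_is_iu_i^2=u^T(Sp-Xq). \tag{5.2}$$

By (3.3), the right-hand side is at most $\eta\mu\|u\|$, and (5.1) follows.

Next, $\tilde x=X(e+u)$ and $\tilde s=S(e-u)$, so $g_i=-x_is_iu_i^2$ and $\tilde\mu\le\mu$. If $\min_ix_is_i>\eta\mu$, then $\|u\|<1$ by (5.1). Hence $(\tilde x,\tilde s)>0$, and

$$\|g\|\le\sum_{i=1}^nx_is_iu_i^2\le\eta\mu\|u\|\le\eta\mu.\qquad ∎$$

The proof of Theorem 3.1 is now complete.

The results of [12, section 5] are stated in the $\ell_\infty$ norm, in terms of

$$\delta_d=\frac{\max(\|\Delta b\|_\infty,\|\Delta c\|_\infty,\|\Delta A\|_\infty,\|\Delta A^T\|_\infty)}{\|d\|},\qquad \chi(\bar A)=\sup_\Sigma\|\Sigma\bar A^T(\bar A\Sigma\bar A^T)^{-1}\|_\infty ,$$

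where $\Sigma$ ranges over the positive definite diagonal matrices. The supremum is Dikin's constant. Let $\kappa$ be any number such that

$$\kappa\ge n^{1/2}+2\|d\|\,\|\bar A^+\|_\infty. \tag{5.3}$$

The statements in [12] correspond to $\kappa=n^{1/2}+2\|d\|\chi(\bar A)$, which satisfies (5.3) because $\Sigma=I$ is allowed in the supremum. Since $\|p\|_\infty\le\|\bar A^+\|_\infty\|r_p\|_\infty$ and $\|q\|_\infty\le\|r_d\|\le n^{1/2}\|r_d\|_\infty$, we have

$$\|d\|\,\delta\le\kappa\max(\|r_p\|_\infty,\|r_d\|_\infty). \tag{5.4}$$

### 5.1. Perturbations in *b* and *c*.

Let $\Delta A=0$ and $D^2=S^{-1}X$. Eliminating $\Delta x$ and $\Delta y$ from the Newton equations gives

$$S^{-1}\Delta s=W\begin{bmatrix}\Delta c\\ \Delta b\end{bmatrix},\qquad W=S^{-1}\Big[\,I-A^T(AD^2A^T)^{-1}AD^2\quad\ -A^T(AD^2A^T)^{-1}\Big].$$

Every perturbation $(\Delta c,\Delta b)$ of $\ell_\infty$ norm at most $\|W\|_\infty^{-1}$ therefore has $\|u\|_\infty\le1$, so that the corrected point is feasible. The following is Theorem 5.2 of [12], including the explicit function given in their formula (5.15).

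THEOREM 5.2. *Let $d$ be well posed, let $0<\gamma_0\le1$, and let $\kappa\ge n^{1/2}+2\|d\|\,\|A^+\|_\infty$. At every point of $\mathcal N_{-\infty}(\gamma_0)$,*

$$\|W\|_\infty^{-1}\ \ge\ f(\mu):=\frac{\gamma_0\,\mu}{\kappa\,\mathcal C\,(\mathcal C+n\mu/\|d\|)} .$$

*The function $f$ is increasing on $[0,\infty)$, and $f(0)=0$.*

*Proof.* Let $(\Delta c,\Delta b)$ have $\ell_\infty$ norm 1. Then $\|d\|\delta\le\kappa$ by (5.4), so (5.1) and (3.2) give

$$\|S^{-1}\Delta s\|_\infty\le\|u\|\le\frac{\eta}{\gamma_0}\le\frac{K\kappa}{\gamma_0\mu}=\frac1{f(\mu)} .$$

The last assertion holds because $f$ is a positive multiple of $\mu/(\mu+\mathcal C\|d\|/n)$. ∎

Proposition 5.4 of [12] is contained in the next result.

COROLLARY 5.3. *Let $\Delta A=0$, and let $\kappa$ satisfy* (5.3). *A point of $\mathcal N_{-\infty}(\gamma_0)$ is corrected to a point of $\bar{\mathcal N}_{-\infty}(\gamma)$ if*

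$$\delta_d\le\frac{\gamma_0-\gamma-\xi}{n\,\mathcal C\kappa},\qquad\mu\ge\frac{\|d\|}{\xi}\,\mathcal C^2\kappa\,\delta_d .$$

*Proof.* By (5.4), $\delta\le\kappa\delta_d$. The two terms of $\eta$ in (3.2) are then at most $\gamma_0-\gamma-\xi$ and $\xi$, and Theorem 3.1(a) applies. ∎

### 5.2. Perturbations in *A*.

The same substitution yields Proposition 5.5 of [12].

COROLLARY 5.4. *Suppose that $\bar A$ has full row rank and that* (4.3) *and* (5.3) *hold. A point of $\mathcal N_{-\infty}(\gamma_0)$ is corrected to a point of $\bar{\mathcal N}_{-\infty}(\gamma)$ if*

$$\delta_d\le\frac{\gamma_0-\gamma-\xi}{2\zeta n\,\mathcal C^3\kappa},\qquad\mu\ge\frac{\|d\|}{\xi}\,2\zeta\,\mathcal C^4\kappa\,\delta_d .$$

*Proof.* By Lemma 2.1, both $\|r_p\|_\infty$ and $\|r_d\|_\infty$ are at most $(1+K)\|d\|\delta_d$. Hence (5.4) and (4.3) give $\delta\le2\zeta\,\mathcal C^2\kappa\delta_d$. The two terms of $\eta$ are again at most $\gamma_0-\gamma-\xi$ and $\xi$, and Theorem 3.1(a) applies. ∎

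## 6. Comparison of the analyses.

### 6.1. Constants and iteration counts.

Table 6.1 matches each proposition of [12] with the result that contains it. The last column is obtained by inserting the lower bound on $\mu$ into (3.5), with $\xi$, $\zeta$, $\nu$, and the neighborhood parameters held fixed. These counts imply the estimates (4.24), (4.25), (4.31), (4.49), (5.28), and (5.40) of [12].

TABLE 6.1. *The warm-start conditions of* [12] *and their counterparts.*

| Proposition of [12] | Result here | Change in constants | Iterations |
|---|---|---|---|
| 4.1, 4.3 | Corollary 4.2, (4.1) | $n+1\to n$ and $3\to1$ | $\mathcal O(n\log(\mathcal C^2\delta_{bc}/\epsilon))$ |
| 4.2 | Corollary 4.2, (4.2) | $2n+1\to2n$ and $4\to2$ | $\mathcal O(n^{1/2}\log(\mathcal C^2\delta_{bc}/\epsilon))$, for $\theta=0.4$ |
| 4.4 | Corollary 4.3 | $19\to7$ | $\mathcal O(n\log(\max(\mathcal C^2\delta_{bc},\mathcal C^5\delta_A)/\epsilon))$ |
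| 5.4 | Corollary 5.3 | $\chi(A)\to\lVert A^+\rVert_\infty$ | $\mathcal O(n\log(\mathcal C^2\kappa\delta_d/\epsilon))$ |
| 5.5 | Corollary 5.4 | $\chi(\bar A)\to\lVert\bar A^+\rVert_\infty$ | $\mathcal O(n\log(\mathcal C^4\kappa\delta_d/\epsilon))$ |

The condition $\|\Delta d\|\le\|d\|/2$ used in (3.5) is automatic under the hypotheses of [12]. In the first three rows, those hypotheses give $\delta_A\le1/2$ and $\delta_{bc}\le1/2$ (in the third row, compare the upper and lower bounds on $\mu$). In the last two rows, they give $\|\Delta d\|/\|d\|\le n^{1/2}\delta_d\le1/2$ (in the fourth row, note that $\kappa\ge3$ when $n=1$).

### 6.2. The role of Dikin's constant.

In [12], the two blocks of $W$ are estimated separately, one by rescaling a projection and the other by Dikin's theorem. The oblique projection argument of [3] avoids that theorem, but it introduces the square root of the ratio between the upper and lower bounds on the products $x_is_i$. In $\mathcal N_{-\infty}(\gamma_0)$, this factor can be of order $n^{1/2}$. Identity (5.2) treats the two blocks together and uses only the lower bound on the products.

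A small example shows that $\|A^+\|_\infty$ can be far below $\chi(A)$, even for well-conditioned instances. For $0<t\le1$, let

$$A=[\,1\ \ {-1}\ \ t\,],\qquad b=0,\qquad c=e .$$

A perturbation of norm less than 1 leaves $c$ positive and preserves the signs of the first two entries of $A$, so the perturbed instance stays in $\mathcal F$. Hence $\rho\ge1$ and $\mathcal C\le\sqrt3$. We also have $\|A^+\|_\infty=1/(2+t^2)\le1/2$. On the other hand, taking $\Sigma=\operatorname{diag}(1,1,\lambda)$ with $\lambda\to\infty$ shows that $\chi(A)\ge1/t$. As $t\downarrow0$, the perturbations admitted by [12, Proposition 5.4] shrink to zero, while Corollary 5.3 applies with $\kappa=2\sqrt3$ for every $t$.

## 7. Conclusions.

We have derived the warm-start conditions of [12] from one estimate, (3.4), on the change in the pairwise products. For the least-squares correction this estimate is the triangle inequality. For the Newton step it is the Cauchy–Schwarz inequality applied to (5.2), which also proves Theorem 5.2.

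Each sufficient condition now holds for both corrections. In particular, under (4.2) with $\Delta A=0$, the Newton step correction carries a point of the narrow neighborhood to a warm start for the short-step method, a case not treated in [12]. The smaller constants admit larger perturbations, but they affect the iteration counts only inside the logarithm.

## REFERENCES

[1] Y. Chen, P. Goulart, and C. Jones, *A warmstarting technique for general conic optimization in interior point methods*, preprint, arXiv:2512.00693, 2025.

[2] I. I. Dikin, *On the speed of an iterative process*, Upravlyaemye Sistemi, 12 (1974), pp. 54–60.

[3] J. Gondzio and A. Grothey, *Reoptimization with the primal-dual interior point method*, SIAM J. Optim., 13 (2003), pp. 842–864.

[4] J. Gondzio and A. Grothey, *A new unblocking technique to warmstart interior point methods based on sensitivity analysis*, SIAM J. Optim., 19 (2008), pp. 1184–1210.

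[5] K. Harish, *Warm-start interior-point methods for online second-order cone programming*, preprint, arXiv:2607.24778, 2026.

[6] E. John and E. A. Yıldırım, *Implementation of warm-start strategies in interior-point methods for linear programming in fixed dimension*, Comput. Optim. Appl., 41 (2008), pp. 151–183.

[7] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Math. Programming, 61 (1993), pp. 263–280.

[8] M. A. Nunez and R. M. Freund, *Condition measures and properties of the central trajectory of a linear program*, Math. Programming, 83 (1998), pp. 1–28.

[9] J. Renegar, *Some perturbation theory for linear programming*, Math. Programming, 65 (1994), pp. 73–92.

[10] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[11] E. A. Yıldırım and M. J. Todd, *Sensitivity analysis in linear programming and semidefinite programming using interior-point methods*, Math. Program., 90 (2001), pp. 229–261.

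[12] E. A. Yıldırım and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM J. Optim., 12 (2002), pp. 782–810.
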